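\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\ID}{ID}

\title{Changepoint localization from depth ranks with the exact minimax constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the localization of an unknown number $\ell$ of changepoints in a sequence of $n$ independent multivariate functions, using only their depth ranks. The main theorem of Ramsay and Chenouri states an error of order $K^3\ell\sqrt V\log n/\tau^2$, where $\tau$ is a Mann--Whitney jump size and $K,V$ measure the complexity of the depth. We construct an estimator whose errors, with probability $1-\alpha$, are all at most $(1+o(1))\log(16\ell/\alpha)/(3\tau^2)+1/2$. The constant $1/3$ and the order of the spacing condition are optimal. This follows from a finite-sample bound in terms of the Chernoff information between adjacent depth distributions (Theorem~\ref{thm:main}), which to first order is the best possible even when those distributions are known (Theorem~\ref{thm:lower}). For the original Kruskal--Wallis estimator we show that the jump size has to be corrected when $\ell\ge2$. With that correction, the factor $K^3\ell\sqrt V\log n$ can be replaced by $36\log(6\ell/\alpha)$ (Theorem~\ref{thm:kw}).
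\end{abstract}

\begin{center}\small\textbf{\textit{Keywords---}} Depth function, Multiple changepoint, Rank statistics, Chernoff information\end{center}

\section{Introduction}

\citet{RC} locate changes in the variability of multivariate functional data by ranking the observations according to an integrated depth and maximizing a penalized Kruskal--Wallis statistic. They call this the FKWC procedure. Let $\Delta$ be the smallest spacing between changepoints, $\tau$ the smallest Mann--Whitney jump of the depth values, $K$ a regularity constant and $V$ a Vapnik--Chervonenkis (VC) dimension, and put
\begin{equation}\label{eq:old}
\lambda_n=K^3\ell\sqrt V\log n .
\end{equation}
Their Theorem 3.1 assumes a penalty $\kappa_n$ with $\lambda_n=o(\kappa_n)$ and $\kappa_n\le c\Delta\tau^2/\ell$. It states that, with probability $1-O(1/n)$, the procedure recovers $\ell$ and has localization error $O(\lambda_n/\tau^2)$.

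Other nonparametric results for multiple changes also carry a factor $\log n$. For univariate data with Kolmogorov jump $\rho$, \citet{Padilla} obtain the error $O(\log n/\rho^2)$. \citet{ART} treat ranks of general symmetric scores, which include depths, and their consistency analysis works at the scale $\log n/\tau^2$. For independent sub-Gaussian observations with changes in the mean, $\log n$ can be reduced to $\log\ell$, with an unspecified constant \citep{ChoKirch,Verzelen}. \citet{JW} give rank-based confidence intervals, and obtain the sharp \emph{detection} constant in the Gaussian model. For a single change, rates free of $\log n$ are known for learned scores \citep{HR} and for a graph-based statistic \citep{SHP}. Exponents of Chernoff type are known for a single change in parametric models \citep{PS,Yadav}. We know of no result that attains the exact \emph{localization} constant with unknown distributions and an unknown, growing number of changes, even for univariate data.

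We make three contributions. The first is a depth-rank estimator, with no input other than a level $\alpha$, whose error at the $j$th changepoint is to first order at most
\[
\frac{\log(\ell/\alpha)}{2\cC_j}\;\le\;\frac{\log(\ell/\alpha)}{\max\{3\tau_j^2,\rho_j^2\}}
\qquad\text{as }\ell/\alpha\to\infty .
\]
Here $\cC_j$, $\tau_j$ and $\rho_j$ are the Chernoff information, the Mann--Whitney jump and the Kolmogorov jump between the adjacent depth distributions (Theorem~\ref{thm:main}, Corollaries~\ref{cor:tau} and~\ref{cor:eff}). The spacing condition is local and has no factor $\ell$. The second is a matching lower bound (Theorem~\ref{thm:lower}). The third concerns the FKWC estimator itself. The theorem of \citet{RC} does not hold as stated for $\ell\ge2$ (Proposition~\ref{prop:counter}), and we prove a corrected version with a smaller error bound (Theorem~\ref{thm:kw}).

The proofs condition on the unordered sample depth values in each segment, after which each segment is a random permutation of a fixed list. \citet{ART} and \citet{HR} use this exchangeability to calibrate tests. We use it to control the fluctuations around each changepoint. The error in estimating the depth then affects only the size of the jumps, and so drops out of the leading term.

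Section~\ref{sec:meth} gives the model and the estimators, and Section~\ref{sec:theory} gives the results. Appendix~\ref{app:depth} contains examples and Appendix~\ref{app:proofs} contains the proofs.

\section{Methodology}\label{sec:meth}

\subsection{Preliminary assumptions}

Let $X_1,\dots,X_n$, $n\ge2$, be independent random functions from $[0,1]^d$ to $\mathbb R^p$. There are integers $0=k_0<k_1<\dots<k_{\ell+1}=n$ such that $X_i$ has law $\nu^j$ for $i$ in the \emph{segment} $I_j=(k_{j-1},k_j]$. Intervals of indices consist of integers, and $[m]=\{1,\dots,m\}$. Put
\[
N_j=|I_j|,\qquad \Delta_j=\min\{N_j,N_{j+1}\},\qquad \Delta=\min_{j}\Delta_j,\qquad \nu=\sum_j\frac{N_j}{n}\nu^j ,
\]
and let $\hat\nu$ be the empirical measure of the sample. No moments are assumed. The letters $C,C'$ denote universal constants.

We identify a law on $\mathbb R$ with its distribution function, and write $\|P-Q\|=\sup_x|P(x)-Q(x)|$ and $P\phi=\int\phi\,dP$. For independent $A\sim P$ and $B\sim Q$, let
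\[
\tau(P,Q)=\tfrac12\{\Pr(A<B)-\Pr(A>B)\}.
\]
The Chernoff information between two laws on any measurable space is
\[
\cC(P,Q)=-\log\inf_{0<s<1}H_s(P,Q),\qquad H_s(P,Q)=\int (dP)^s(dQ)^{1-s}.
\]

\subsection{Multivariate functional depth functions}

We use the integrated depths of \citet{CF}, in the form adopted by \citet{RC}. Take a probability space $(\Omega,\Pi)$, a measurable map $g(x,u)$ with values in a Euclidean space, and a multivariate depth $\mathrm D$ with values in $[0,1]$. Set
\[
\ID(x,\mu)=\int_\Omega \mathrm D(g(x,u),\mu_u)\,d\Pi(u),
\]
where $\mu_u$ is the law of $g(X,u)$ for $X\sim\mu$. \citet{RC} append the partial derivatives to each function before computing its depth, and we absorb that operation into $g$. As they do, we assume that the integrands and suprema involved are measurable.

The sample and population depth values are $\hat D_i=\ID(X_i,\hat\nu)$ and $D_i=\ID(X_i,\nu)$. Let $F_j$ be the law of $D_i$ for $i\in I_j$, and define
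\[
\tau_j=\tau(F_j,F_{j+1}),\qquad \rho_j=\|F_j-F_{j+1}\|,\qquad \vartheta_j=\max\{\sqrt3|\tau_j|,\rho_j\}.
\]
For continuous depth distributions, $\tau_j$ is the jump size of \citet{RC}. For $B\subset[n]$, let $\hat F_B$ be the empirical law of $(\hat D_i)_{i\in B}$.

\subsection{Changepoint methodology}

Let $\hat R_i=\#\{i':\hat D_{i'}\le\hat D_i\}$. The FKWC estimator $\check k_1<\dots<\check k_{\check\ell}$ consists of the breakpoints of a partition $\mathcal J$ of $[n]$ into intervals that maximizes
\begin{equation}\label{eq:kw}
\frac{12}{n(n+1)}\sum_{J\in\mathcal J}\frac1{|J|}\Big(\sum_{i\in J}\hat R_i\Big)^2-3(n+1)-\kappa_n(|\mathcal J|-1).
\end{equation}
This criterion gives each observation a score equal to its rank. Our estimator learns a separate score function for each changepoint. Fix $\alpha\in(0,1/2]$ and define the decreasing function
\[
w(m)=\sqrt{\frac2m\log\frac{4n}{\alpha m}},\qquad 0<m\le n .
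\]
A \emph{dyadic block} is an interval $(c-m,c]\subset[n]$ with $m\in\{1,2,4,\dots\}$ and $c$ a multiple of $m$.

\medskip\noindent\textbf{Step 1 (detection).}
For each pair of dyadic blocks of the form $B=(c-m,c]$ and $B'=(c+m,c+2m]$, flag the interval $(c-m,c+2m]$ if $\|\hat F_B-\hat F_{B'}\|>2w(m)$. Go through the flagged intervals in order of increasing length, and accept each one that is disjoint from those already accepted. Let $\tilde k_1<\dots<\tilde k_{\hat\ell}$ be the smallest elements of the accepted intervals, and put $\tilde k_0=0$ and $\tilde k_{\hat\ell+1}=n$.

For each $j\in[\hat\ell]$, let $b$ be the largest power of two not exceeding $\frac14\min\{\tilde k_j-\tilde k_{j-1},\tilde k_{j+1}-\tilde k_j\}$. Let $c$ be a multiple of $b$ nearest to $\tilde k_j$. Run Steps 2 and 3 with this pair $(b,c)$.

\medskip\noindent\textbf{Step 2 (choice of score).}
Put $B^-=(c-2b,c-b]$ and $B^+=(c+b,c+2b]$. Let $\cA^\pm$ be the set of laws $P$ on the finite set $\{\hat D_1,\dots,\hat D_n\}$ with $\|P-\hat F_{B^\pm}\|\le2w(b)$. Define
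\[
\hat\cC=\inf_{P\in\cA^-,\,Q\in\cA^+}\cC(P,Q),\qquad
\hat r_j=\Big\lfloor\frac{\log(16\hat\ell/\alpha)}{2\hat\cC}+\frac12\Big\rfloor,\qquad
\beta=\frac{\log(16\hat\ell/\alpha)}{2\hat r_j+1}.
\]
Then $\beta<\hat\cC$. By Lemma~\ref{lem:score}, there are $s\in(0,1)$ and a real function $\psi$ with
\begin{equation}\label{eq:score}
\max_{P\in\cA^-}Pe^{-(1-s)\psi}\le e^{-\beta},\qquad \max_{Q\in\cA^+}Qe^{s\psi}\le e^{-\beta}.
\end{equation}
Choose such a pair by a fixed rule that depends only on $\beta$ and $\cA^\pm$, where laws are written as vectors of masses in increasing order of the support points.

\medskip\noindent\textbf{Step 3 (localization).}
For $t\in W=[c-b,c+b]$, put $Z(t)=\sum_{c-b<i\le t}\psi(\hat D_i)$. Define
\[
\cU=\{t\in W: Z(t)>Z(t')\text{ for all }t'\in W\text{ with }|t-t'|>2\hat r_j\},\qquad
\hat k_j=\Big\lfloor\frac{\min\cU+\max\cU}{2}\Big\rfloor .
\]
If any quantity in these steps is undefined, for example because $\hat\cC=0$ or $\cU=\emptyset$, set $\hat k_j=\tilde k_j$ and $\hat r_j=n$.

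\medskip
The depth values are computed once and only their ranks are used. Ties are allowed. Computing $\hat\cC$ is a convex program, as is solving \eqref{eq:score} for a given $s$.

Each step builds on an existing idea. Step 1 aggregates local tests from the shortest upward, as in \citet{NOT} and \citet{Pilliat}. Step 2 applies the tests between convex sets of \citet{GJN}, with a general exponent $s$, to two confidence bands. Step 3 turns tests into an estimator in the manner of \citet{Huber} and \citet{Birge}.

\section{Theoretical results}\label{sec:theory}

We give the upper bounds for an unknown number of changepoints. We then show that knowing this number, and the distributions too, does not help to first order.

\subsection{The number of changepoints is unknown}

The main theorem requires only a bound on the accuracy of the sample depth.

\begin{condition}\label{cond:eta}
The number $\eta\ge0$ satisfies $\Pr(\max_i|\hat D_i-D_i|>\eta)\le\alpha/8$.
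\end{condition}

The next condition is that of \citet{RC}, who take $L=K$.

\begin{condition}\label{cond:reg}
(i) There is a class $\cF$ of $[0,1]$-valued functions, of VC subgraph dimension at most $V$ with $V\ge1$, such that
$\sup_y|\mathrm D(y,\mu)-\mathrm D(y,\mu')|\le K\sup_{f\in\cF}|\mu f-\mu'f|$ for all laws $\mu,\mu'$.
(ii) Each $F_j$ is $L$-Lipschitz.
\end{condition}

By Lemma~\ref{lem:depth}, Condition~\ref{cond:reg}(i) implies Condition~\ref{cond:eta} with $\eta=CK\sqrt{(V+\log(8/\alpha))/n}$.

Let $\cN(F,v)$ be the set of laws $P$ on $[0,1]$ with $F(x-\eta)-v\le P(x)\le F(x+\eta)+v$ for all $x$. We measure the $j$th change by the Chernoff information between two small neighborhoods of this kind:
\[
\cC_j^*=\inf\{\cC(P,Q):P\in\cN(F_j,v_j),\ Q\in\cN(F_{j+1},v_j)\},\qquad v_j=50\,w(\Delta_j).
\]
The constant 50 has not been optimized. Our main result is the following.

\begin{theorem}\label{thm:main}
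Let $\alpha\in(0,1/2]$. Suppose that Condition~\ref{cond:eta} holds and that $\cC_j^*>0$ for all $j\in[\ell]$. Then, with probability at least $1-\alpha$,
\[
\hat\ell=\ell\qquad\text{and}\qquad
|\hat k_j-k_j|\le\hat r_j\le\frac{\log(16\ell/\alpha)}{2\cC_j^*}+\frac12\quad\text{for all }j\in[\ell].
\]
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. The theorem holds for every $n$, $d$ and $p$. Under its hypotheses the intervals $\hat k_j\pm\hat r_j$ are simultaneous confidence intervals. For $\ell=0$ it says that Step 1 is a test of level $\alpha$. Our first corollary expresses the bound through the usual jump sizes, which may tend to zero.

\begin{corollary}\label{cor:tau}
There is a universal constant $C$ such that the following holds. Suppose that Condition~\ref{cond:reg} holds, that $\epsilon\in(0,1]$, and that for all $j\in[\ell]$,
\begin{equation}\label{eq:snr}
\Delta_j\vartheta_j^2\ge\frac{C}{\epsilon^2}\log\frac{n}{\alpha\Delta_j},\qquad
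n\vartheta_j^2\ge\frac{C}{\epsilon^2}K^2L^2\Big(V+\log\frac1\alpha\Big).
\end{equation}
Then, with probability at least $1-\alpha$, we have $\hat\ell=\ell$ and
\begin{equation}\label{eq:taubound}
|\hat k_j-k_j|\le(1+\epsilon)\frac{\log(16\ell/\alpha)}{\max\{3\tau_j^2,\rho_j^2\}}+\frac12\qquad\text{for all }j\in[\ell].
\end{equation}
\end{corollary}

The hypotheses of \citet{RC} force $\Delta\tau^2/(\ell^2\log n)\to\infty$. For bounded $K$, $L$ and $V$, they therefore imply \eqref{eq:snr} with $\alpha=1/n$ and some $\epsilon\to0$. At their confidence level, the numerator \eqref{eq:old} is thus replaced by $(1/3+o(1))\log(\ell n)$. At a fixed level, the bound does not grow with $n$ unless $\ell$ does. For jumps of fixed size, \eqref{eq:snr} allows $\ell$ of order $n/\log n$, whereas their hypotheses require $\ell=o((n/\log n)^{1/3})$.

The second inequality in \eqref{eq:snr} is the only place where the complexity of the depth appears, and it involves $n$ and not the spacing. If $V$ grows quickly, it does not follow from the hypotheses of \citet{RC}. Proposition~\ref{prop:counter}(b) shows that some such restriction is necessary. We do not claim that its dependence on $K$, $L$ and $\vartheta_j$ is optimal.

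For fixed distributions the estimator attains the full Chernoff information, and no smoothness of the $F_j$ is needed.

\begin{corollary}\label{cor:eff}
Fix a depth satisfying Condition~\ref{cond:reg}(i) and let $n\to\infty$. Suppose that the $\nu^j$ belong to a fixed finite set of laws whose weights in $\nu$ converge, and let $\nu^\infty$ be the limiting mixture. Let $\cC_j$ be the Chernoff information between the laws of $\ID(X,\nu^\infty)$ under $X\sim\nu^j$ and $X\sim\nu^{j+1}$, and assume $0<\cC_j<\infty$. If $\Delta^{-1}\log(n/(\alpha\Delta))\to0$, then for large $n$, with probability at least $1-\alpha$,
\[
\hat\ell=\ell\qquad\text{and}\qquad|\hat k_j-k_j|\le(1+o(1))\frac{\log(16\ell/\alpha)}{2\cC_j}+\frac12\quad\text{for all }j\in[\ell].
\]
The $o(1)$ term is deterministic and uniform in $j$. Both $\ell$ and $\alpha$ may depend on $n$.
\end{corollary}

\begin{remark}\label{rem:uni}
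The functional nature of the data is not used, so the results also cover multivariate observations. For real observations, take $\hat D_i=D_i$ to be a fixed strictly increasing function of $X_i$ with values in $[0,1]$. Then $\eta=0$, and both Condition~\ref{cond:reg} and the second inequality in \eqref{eq:snr} can be dropped. This replaces the factor $\log n$ of \citet{Padilla} by $\log(n/(\alpha\Delta_j))$ in the spacing condition and by $\log(16\ell/\alpha)$ in the error.
\end{remark}

We now turn to the FKWC estimator. It responds to changes in the mean of the \emph{pooled} ranks. With $\bar F=\sum_jN_jF_j/n$, the size of such a change is
\[
\delta_j=\mu_{j+1}-\mu_j,\qquad \mu_j=\int\bar F\,dF_j .
\]
For continuous laws, $\delta_j=\int(F_j-F_{j+1})\,d\bar F$, while $\tau_j$ is the same integral taken against either $F_j$ or $F_{j+1}$. Hence $|\delta_j|\le\rho_j$, and $\delta_j=\tau_j$ when $\ell=1$ or when two laws alternate.

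\begin{theorem}\label{thm:kw}
There is a universal constant $C$ such that the following holds. Suppose that Condition~\ref{cond:reg} holds, that $\kappa_n\ge C\log n$, and that for all $j\in[\ell]$,
\[
\Delta_j\delta_j^2\ge C\kappa_n,\qquad n\delta_j^2\ge CK^2L^2(V+\log n).
\]
Then there is an event $E$ with $\Pr(E)\ge1-1/n$ on which $\check\ell=\ell$, and
\[
\Pr\big(E\cap\{|\check k_j-k_j|\ge x\}\big)\le6\exp(-x\delta_j^2/36)\qquad\text{for all }x>0,\ j\in[\ell].
\]
In particular, with probability at least $1-\alpha-1/n$, we have $\check\ell=\ell$ and $|\check k_j-k_j|\le36\log(6\ell/\alpha)/\delta_j^2$ for all $j$.
\end{theorem}

The next result explains the two places where our hypotheses depart from those of \citet{RC}.

\begin{proposition}\label{prop:counter}
There are models with bounded, smooth, mean-zero observations, satisfying Condition~\ref{cond:reg} with $K=1$ and $L\le6$, with the following properties.

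(a) In the first model, $d=p=1$, $V$ is fixed, $\ell=2$, $\Delta=n/3$, $\tau_1=1/240$ and $\tau_2=31/240$. For $\kappa_n=(\log n)^2$, we have $\Pr(\check\ell=1)\to1$.

(b) In the second model, $V=O(n)$, $\ell=1$, $\Delta=n/2$ and $\tau_1=1/6$. Almost surely, $\hat D_1=\dots=\hat D_n$.
\end{proposition}

Model (a) satisfies the hypotheses of Theorem 3.1 of \citet{RC} but not its conclusion. The step of their proof that fails is the lower bound on $\delta_j^2$ in terms of $\tau^2$. Corollary~\ref{cor:tau} does apply to this model. In model (b), the penalty $\kappa_n=n^{3/4}$ meets their requirements, yet the depth ranks carry no information.

\subsection{The number of changepoints is known}

The following lower bound extends the usual two-point argument for one change \citep{PS,Yadav} to $\ell$ changes.

\begin{theorem}\label{thm:lower}
Let $P$ and $Q$ be fixed laws on a measurable space with $0<\cC(P,Q)<\infty$. Suppose that the observations are independent and that the segment laws alternate between $P$ and $Q$. Let $\ell\ge1$ and $\alpha\in(0,1/2]$ depend on $n$, with $\ell/\alpha\to\infty$ and $\ell\log(\ell/\alpha)=o(n)$. Fix $\epsilon\in(0,1)$. For all large $n$ and every estimator $(\bar k_j)_{j\in[\ell]}$, which may depend on $P$, $Q$, $\ell$ and $\alpha$, there are changepoints with $\Delta\ge n/(2\ell+2)$ for which
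\[
\Pr\Big(\max_j|\bar k_j-k_j|>(1-\epsilon)\frac{\log(\ell/\alpha)}{2\cC(P,Q)}\Big)>\alpha .
\]
\end{theorem}

These configurations satisfy the spacing condition of Corollary~\ref{cor:eff}. Taking $P$ and $Q$ to be the limiting depth distributions shows that our estimator matches, to first order, an oracle that is given the population depth values, their distributions and $\ell$.

In some models, passing to the depth loses no Chernoff information. This is so for every pair of univariate laws (Remark~\ref{rem:uni}) and for the spherical models of Appendix~\ref{app:depth}. In these models the minimax localization radius over \emph{all} estimators is $(1+o(1))\log(\ell/\alpha)/(2\cC(P,Q))$, and our estimator attains it without knowing $P$, $Q$ or $\ell$. Appendix~\ref{app:depth} also shows that both constants in the denominator of \eqref{eq:taubound}, and the order of the spacing condition in \eqref{eq:snr}, are optimal.

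\appendix

\section{Comments on particular depth functions}\label{app:depth}

\subsection{Halfspace depth}\label{app:half}

Let $\mathrm D(y,\mu)$ be the infimum of the $\mu$-mass of the closed halfspaces containing $y$. It satisfies Condition~\ref{cond:reg}(i) with $K=1$ and with $V$ linear in the dimension. Let $\Pi$ be Lebesgue measure on $[0,1]^d$, and let $g(x,u)$ consist of $x(u)$ and the partial derivatives of $x$ at $u$.

\emph{Spherical models.} Let $X(t)=Y\varphi(t)$, where $\varphi$ is a fixed smooth real function without zeros. Suppose that in each segment $Y\in\mathbb R^p$ has a positive, spherically symmetric density. Then $g(X,u)$ is an injective linear image of $Y$. The depth of $y\varphi$ is therefore the probability, under the pooled law, that the first coordinate of $Y$ is at least $|y|$. This is a strictly decreasing function of the sufficient statistic $|y|$. Hence $\cC(F_j,F_{j+1})=\cC(\nu^j,\nu^{j+1})$, whatever the mixture weights.

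\emph{Prescribed depth distributions.} Let $d=p=1$ and
\begin{equation}\label{eq:embed}
X_i(t)\equiv\sigma_i(1-U_i),
\end{equation}
where the $\sigma_i$ are fair signs, $U_i$ has a density on $[0,1]$ with values in $[1/2,3/2]$, and all these variables are independent. Then $D_i=\bar H(U_i)/2$, where $\bar H$ is the pooled distribution function of the $U_i$. Consequently $L\le6$, and $\tau_j$, $\rho_j$ and $\cC(F_j,F_{j+1})=\cC(\nu^j,\nu^{j+1})$ can be computed from the laws of the $U_i$.

\emph{The constants in \eqref{eq:taubound}.} In \eqref{eq:embed}, let the densities alternate between $1$ and $1+a\phi$, where $|\phi|\le1$ and $\int\phi=0$. As $a\downarrow0$, we have $H_s=1-\frac12s(1-s)a^2\int\phi^2+O(a^3)$ uniformly in $s$. Thus $2\cC=\frac14a^2\int\phi^2+O(a^3)$. For $\phi(u)=2u-1$ we get $|\tau_j|=a/6$ and $2\cC\sim3\tau_j^2$. For $\phi(u)=\operatorname{sign}(2u-1)$ we get $\rho_j=a/2$ and $2\cC\sim\rho_j^2$. By Theorem~\ref{thm:lower}, applied with a small fixed $a$, neither coefficient in the denominator of \eqref{eq:taubound} can be increased, for any estimator.

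\emph{The spacing condition.} Here we use the standard second moment argument \citep[cf.][]{Verzelen}. In \eqref{eq:embed}, let all $U_i$ be uniform under the null hypothesis. Under the alternative, choose one of the $M=\lfloor n/\Delta\rfloor-2$ blocks $(m\Delta,(m+1)\Delta]$, $m\in[M]$, uniformly at random, and give it the density $1+6\tau(2u-1)$, where $0<\tau\le1/12$. This creates two changes with $|\tau_j|=\tau$ and $\vartheta_j=\sqrt3\tau$. The $\chi^2$ divergence of the alternative from the null is $\{(1+12\tau^2)^\Delta-1\}/M$. It tends to zero if $n/\Delta\to\infty$ and $13\Delta\tau^2\le\log(n/\Delta)$. In that case no procedure can distinguish $\ell=0$ from $\ell=2$.

\subsection{Spatial depth}

For some depths, Condition~\ref{cond:eta} holds with an $\eta$ that is free of the dimension. Let $\mathrm D(y,\mu)=1-|\int S(y-z)\,d\mu(z)|$, where $S(z)=z/|z|$ and $S(0)=0$. Then $|\hat D_i-D_i|\le T(X_i)$, where
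\[
T(x)=\int\Big|\int S(g(x,u)-z)\,d(\hat\nu_u-\nu_u)(z)\Big|\,d\Pi(u).
\]
For fixed $x$, a variance calculation gives $\E T(x)\le n^{-1/2}$. Changing one observation changes $T(x)$ by at most $2/n$. Replace $X_i$ in $\hat\nu$ by an independent copy and apply McDiarmid's inequality conditionally on $X_i$. This gives $\Pr(T(X_i)>n^{-1/2}+2/n+t)\le e^{-nt^2/2}$. So $\eta=C\sqrt{\log(n/\alpha)/n}$ is valid for all $d$ and $p$.

\section{Proofs}\label{app:proofs}

We prove Theorem~\ref{thm:main} through a sequence of lemmas. We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in the form of \citet{Massart}: the empirical law $G_m^*$ of $m$ independent draws from any law $G$ on $\mathbb R$ satisfies $\Pr(\|G_m^*-G\|>t)\le2e^{-2mt^2}$.

Write $G_j=\hat F_{I_j}$, and let $\cG$ be the $\sigma$-field generated by $G_1,\dots,G_{\ell+1}$.

\begin{lemma}\label{lem:perm}
Given $\cG$, the vectors $(\hat D_i)_{i\in I_j}$, $j\in[\ell+1]$, are independent, and each is a uniformly random ordering of its entries.
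\end{lemma}

\begin{proof}
Let $\pi$ be a permutation that preserves each segment. Permuting the observations by $\pi$ changes neither their joint law nor $\hat\nu$. Hence $(\hat D_{\pi(i)})_i$ has the same law as $(\hat D_i)_i$, and it has the same segmentwise empirical laws. Averaging over all such $\pi$ gives the claim.
\end{proof}

The next lemma combines the comparison of \citet[Theorem 4]{Hoeffding} with the reverse martingale used by \citet{BM}.

\begin{lemma}\label{lem:urn}
Let $z_1,\dots,z_N$ be a uniformly random ordering of $N$ real numbers with empirical law $G$. Let $P_m$ be the empirical law of $z_1,\dots,z_m$. For every $r\in[N]$, $t>0$ and real function $\phi$,
\begin{align}
\Pr\Big(\max_{r\le m\le N}\|P_m-G\|\ge t\Big)&\le3e^{-rt^2},\label{eq:urn1}\\
\Pr\Big(\max_{r\le m\le N}P_m\phi\ge0\Big)&\le(Ge^{\phi})^r.\label{eq:urn2}
\end{align}
\end{lemma}

\begin{proof}
Regard laws on the $N$ numbers as vectors, and let $\Psi\ge0$ be a continuous convex function of such vectors. The sequence $P_N,P_{N-1},\dots,P_r$ is a martingale, because each term arises from the previous one by deleting a uniformly chosen point. Doob's inequality gives $\Pr(\max_{m\ge r}\Psi(P_m)\ge x)\le\E\Psi(P_r)/x$.

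We claim that $\E\Psi(P_r)\le\E\Psi(G_r^*)$. Draw $r$ independent uniform elements of $[N]$, independently of the ordering. Relabel their distinct values as $1,2,\dots$ in order of first appearance, obtaining $i_1,\dots,i_r\in[r]$. Then $z_{i_1},\dots,z_{i_r}$ are independent with law $G$. Given $P_r$, each of them has law $P_r$. Their empirical law $G_r^*$ thus satisfies $\E(G_r^*\mid P_r)=P_r$, and Jensen's inequality proves the claim.

For \eqref{eq:urn1}, take $\Psi(P)=\exp(r\|P-G\|^2)$. The DKW inequality gives $\E\Psi(G_r^*)\le1+\int_0^\infty2e^{-y}dy=3$. For \eqref{eq:urn2}, take $\Psi(P)=\exp(rP\phi)$ and $x=1$.
\end{proof}

By exchangeability, Lemma~\ref{lem:urn} applies to the entries read in any fixed order. We next show that the score in Step 2 exists. We use the following case of the minimax theorem of \citet{Sion}. If $f(x,y)$ is continuous and concave in $x$ on a compact convex set, and continuous and convex in $y$ on a convex set, then $\inf_y\sup_xf=\sup_x\inf_yf$.

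\begin{lemma}\label{lem:score}
Let $\cA^-$ and $\cA^+$ be nonempty compact convex sets of laws on a finite set. If $\beta<\inf_{\cA^-\times\cA^+}\cC$, then there are $s\in(0,1)$ and $\psi$ satisfying \eqref{eq:score}.
\end{lemma}

\begin{proof}
The function $H_s(P,Q)$ is convex in $s\in(0,1)$ and concave in $(P,Q)$. By the minimax theorem, there is $s\in(0,1)$ with $\max_{P,Q}H_s(P,Q)<e^{-\beta}$. Put
\[
\Phi(\psi;P,Q)=sPe^{-(1-s)\psi}+(1-s)Qe^{s\psi}.
\]
For $a,a'\ge0$ we have $\inf_y\{sae^{-(1-s)y}+(1-s)a'e^{sy}\}=a^s(a')^{1-s}$. Minimizing at each point separately therefore gives $\inf_\psi\Phi=H_s(P,Q)$. Since $\Phi$ is convex in $\psi$ and affine in $(P,Q)$, the minimax theorem gives a function $\psi$ with
\[
sA+(1-s)A'<e^{-\beta},\qquad\text{where }A=\max_{P\in\cA^-}Pe^{-(1-s)\psi},\quad A'=\max_{Q\in\cA^+}Qe^{s\psi}.
\]
Add the constant $\log(A/A')$ to $\psi$. Both maxima then become $A^s(A')^{1-s}$, which is at most $sA+(1-s)A'$.
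\end{proof}

Define the events
\begin{align*}
E_1&=\{\|\hat F_B-G_j\|\le w(|B|)\text{ for all }j\text{ and all dyadic blocks }B\subset I_j\},\\
E_2&=\{G_j\in\cN(F_j,w(N_j))\text{ for all }j\}.
\end{align*}

\begin{lemma}\label{lem:events}
Under Condition~\ref{cond:eta}, $\Pr(E_1\cap E_2)\ge1-\alpha/2$.
\end{lemma}

\begin{proof}
There are at most $n/m$ dyadic blocks of length $m$. Lemma~\ref{lem:perm} and \eqref{eq:urn1} give
\[
\Pr(E_1^c)\le\sum_{m=2^i\le n}\frac nm\cdot3\Big(\frac{\alpha m}{4n}\Big)^2\le\frac{3\alpha^2}8\le\frac\alpha4 .
\]
Let $G_j^\circ$ be the empirical law of the independent variables $(D_i)_{i\in I_j}$. By the DKW inequality,
\[
\Pr(\|G_j^\circ-F_j\|>w(N_j))\le2\Big(\frac{\alpha N_j}{4n}\Big)^4\le\frac{\alpha N_j}{8n},
\]
and these bounds sum to $\alpha/8$. If $\max_i|\hat D_i-D_i|\le\eta$, then
\begin{equation}\label{eq:sandwich}
G_j^\circ(x-\eta)\le G_j(x)\le G_j^\circ(x+\eta)\qquad\text{for all }x\text{ and }j.
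\end{equation}
Hence $\Pr(E_2^c)\le\alpha/4$.
\end{proof}

Since $4n/(\alpha\Delta_j)\ge16$, we have $w(\Delta_j/a)^2\le a(1+\log_{16}a)\,w(\Delta_j)^2$ for $a\ge1$. In particular,
\begin{equation}\label{eq:w}
w(\Delta_j/192)\le24\,w(\Delta_j),\qquad w(\Delta_j/9)\le5\,w(\Delta_j).
\end{equation}

\begin{lemma}\label{lem:pilot}
Suppose that $\cC_j^*>0$ for all $j\in[\ell]$. On $E_1\cap E_2$, we have $\hat\ell=\ell$ and $|\tilde k_j-k_j|\le\Delta_j/32$ for all $j\in[\ell]$.
\end{lemma}

\begin{proof}
Since $\cC_j^*>0$, the sets $\cN(F_j,v_j)$ and $\cN(F_{j+1},v_j)$ are disjoint. This forces $v_j<1$, and hence $\Delta_j>96$. Let $m_j$ be the power of two in $(\Delta_j/192,\Delta_j/96]$. We claim that
\begin{equation}\label{eq:gap}
\|G_j-G_{j+1}\|>4w(m_j).
\end{equation}
Otherwise, by \eqref{eq:w}, the law $(G_j+G_{j+1})/2$ is within $48w(\Delta_j)$ of both $G_j$ and $G_{j+1}$. On $E_2$ it then lies in both neighborhoods, a contradiction.

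Say that an interval \emph{covers} $k_j$ if it contains $k_j$ and $k_j+1$. An interval that covers no changepoint lies in one segment, so on $E_1$ it is not flagged.

Put $c=m_j\lfloor k_j/m_j\rfloor$. The dyadic blocks $(c-m_j,c]$ and $(c+m_j,c+2m_j]$ lie in $I_j$ and $I_{j+1}$, respectively. By \eqref{eq:gap} and $E_1$, the interval $T_j=(c-m_j,c+2m_j]$ is flagged. The acceptance rule then provides an accepted interval $T_j'$, possibly $T_j$ itself, that meets $T_j$ and has length at most $3m_j$. All points of $T_j'$ are within $6m_j<\Delta_j$ of $k_j$. Since $T_j'$ is flagged, it covers $k_j$ and no other changepoint. Thus $T_1',\dots,T_\ell'$ are distinct.

Every accepted interval covers some $k_j$. It therefore meets $T_j'$, and so equals $T_j'$. Hence $\hat\ell=\ell$ and $|\tilde k_j-k_j|\le3m_j\le\Delta_j/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pair $(b,c)$ depends on the data, so we first confine it to a small deterministic set. Call $(b,c)$ \emph{admissible for $j$} if $b$ is a power of two in $(\Delta_j/9,\Delta_j/3)$ and $c$ is a multiple of $b$ with $|c-k_j|<b$. At most four pairs are admissible for each $j$. For each of them, $B^-\subset I_j$ and $B^+\subset I_{j+1}$ are dyadic blocks, and $k_j\in W$.

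On $E_1\cap E_2$, Lemma~\ref{lem:pilot} shows that every estimated segment length is between $15/16$ and $17/16$ times the true one. The pair selected for $j$ therefore satisfies
\[
\frac{15\Delta_j}{128}<b\le\frac{17\Delta_j}{64},\qquad |c-k_j|\le\frac b2+\frac{\Delta_j}{32}<b ,
\]
and so it is admissible.

Now fix $j$ and an admissible pair, and run Steps 2 and 3 with this deterministic pair and with $\ell$ in place of $\hat\ell$. Write $r$ for the resulting radius. Put $G^-=\hat F_{I_j\setminus B^-}$ and $G^+=\hat F_{I_{j+1}\setminus B^+}$. Let $\mathcal H$ be generated by $\cG$ and $(\hat D_i)_{i\in B^-\cup B^+}$. The sets $\cA^\pm$ and the laws $G^\pm$ are $\mathcal H$-measurable, and so is the event
\[
A=\{G^-\in\cA^-,\ G^+\in\cA^+,\ \hat\cC>0\}.
\]
On $A$, the quantities $r,\beta,s,\psi$ are defined and $\mathcal H$-measurable. By Lemma~\ref{lem:perm}, given $\mathcal H$, the values in $I_j\setminus B^-$ and in $I_{j+1}\setminus B^+$ are uniformly ordered, with empirical laws $G^-$ and $G^+$.

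If $k_j\notin\cU$, then for some $m\ge2r+1$,
\[
\sum_{k_j<i\le k_j+m}\psi(\hat D_i)\ge0\qquad\text{or}\qquad\sum_{k_j-m<i\le k_j}\psi(\hat D_i)\le0,
\]
where the indices of the sum in question lie in $(c-b,c+b]$ and thus avoid $B^\pm$. Apply \eqref{eq:urn2} with $\phi=s\psi$ to the first sum and with $\phi=-(1-s)\psi$ to the second. On $A$, the inequalities \eqref{eq:score} give
\[
\Pr(k_j\notin\cU\mid\mathcal H)\le2e^{-(2r+1)\beta}=\frac{\alpha}{8\ell}.
\]
Let $E_3$ be the event that $A\cap\{k_j\notin\cU\}$ occurs for no $j$ and no admissible pair. A union bound over at most $4\ell$ cases gives $\Pr(E_3^c)\le\alpha/2$.

We work on $E_1\cap E_2\cap E_3$, which has probability at least $1-\alpha$, and consider the pair actually selected for $j$. Since $b<N_j/3$,
\[
\|G^--\hat F_{B^-}\|=\frac{N_j}{N_j-b}\,\|G_j-\hat F_{B^-}\|\le\tfrac32w(b),
\]
so $G^-\in\cA^-$. By \eqref{eq:w}, every $P\in\cA^-$ satisfies $\|P-G_j\|\le3w(b)\le15w(\Delta_j)$. Hence $\cA^-\subset\cN(F_j,v_j)$. In the same way, $G^+\in\cA^+\subset\cN(F_{j+1},v_j)$. It follows that $\hat\cC\ge\cC_j^*>0$, which gives the stated bound on $\hat r_j$. It also follows that $A$ occurs, and therefore $k_j\in\cU$.

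Two elements of $\cU$ differ by at most $2\hat r_j$, since otherwise each would have a larger value of $Z$ than the other. As $\hat r_j$ is an integer, $\hat k_j$ is within $\hat r_j$ of every element of $\cU$, and in particular of $k_j$.
\end{proof}

The corollaries need two more lemmas. The first removes the factor $\ell$ from the concentration bound of \citet{RC} for integrated depths.

\begin{lemma}\label{lem:depth}
Under Condition~\ref{cond:reg}(i), for every $x>0$, with probability at least $1-e^{-x}$,
\[
\max_i|\hat D_i-D_i|\le CK\sqrt{(V+x)/n}.
\]
\end{lemma}

\begin{proof}
The left side is at most $KT$, where $T=\int\sup_{f\in\cF}|\hat\nu_uf-\nu_uf|\,d\Pi(u)$. For independent variables $W_i$, not necessarily identically distributed, symmetrization, chaining and the VC entropy bound \citep[Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.7]{VW} give
\begin{equation}\label{eq:vc}
\E\sup_{f\in\cF}\Big|\frac1n\sum_{i=1}^n\{f(W_i)-\E f(W_i)\}\Big|\le C'\sqrt{V/n}.
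\end{equation}
Since $\E\hat\nu_uf=\nu_uf$, Fubini's theorem gives $\E T\le C'\sqrt{V/n}$. Changing one observation changes $T$ by at most $1/n$. McDiarmid's inequality now gives $\Pr(T>\E T+\sqrt{x/(2n)})\le e^{-x}$.
\end{proof}

\begin{lemma}\label{lem:jump}
For laws on $\mathbb R$, put $\vartheta(P,Q)=\max\{\sqrt3|\tau(P,Q)|,\|P-Q\|\}$. Then $2\cC(P,Q)\ge\vartheta(P,Q)^2$. Moreover, $\vartheta$ is $\sqrt3$-Lipschitz in each argument with respect to $\|\cdot\|$.
\end{lemma}

\begin{proof}
Let $M=(P+Q)/2$. For bounded $\phi$, the Cauchy--Schwarz inequality gives
\begin{align*}
(Q\phi-P\phi)^2&\le\int(\sqrt{dP}-\sqrt{dQ})^2\int(\phi-M\phi)^2(\sqrt{dP}+\sqrt{dQ})^2\\
&\le8\{1-H_{1/2}(P,Q)\}\operatorname{Var}_M\phi\;\le\;8\,\cC(P,Q)\operatorname{Var}_M\phi .
\end{align*}
Indicators of half-lines have variance at most $1/4$, so $\|P-Q\|^2\le2\cC(P,Q)$.

Next take $\phi(x)=\{M(x-)+M(x)\}/2$. If $U$ is uniform on $[0,1]$, then $\phi(M^{-1}(U))=\E\{U\mid M^{-1}(U)\}$, so $\operatorname{Var}_M\phi\le1/12$. We also have
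\[
\tau(P,Q)=\int\tfrac12\{P(x-)+P(x)\}\,dQ(x)-\tfrac12=-\tau(Q,P).
\]
This gives $Q\phi-P\phi=\tau(M,Q)-\tau(M,P)=\tau(P,Q)$, and so $3\tau(P,Q)^2\le2\cC(P,Q)$. The same display shows that $\tau$ is $1$-Lipschitz in each argument.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tau}]
Take $\eta$ from Lemma~\ref{lem:depth} with $x=\log(8/\alpha)$. Every $P\in\cN(F_j,v_j)$ satisfies $\|P-F_j\|\le v_j+L\eta$, and likewise for $F_{j+1}$. By Lemma~\ref{lem:jump},
\[
\sqrt{2\cC_j^*}\ge\vartheta_j-2\sqrt3\,(v_j+L\eta).
\]
If $C$ in \eqref{eq:snr} is large enough, the right side is at least $(1-\epsilon/4)\vartheta_j\ge\vartheta_j/\sqrt{1+\epsilon}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
Take the same $\eta$. The hypotheses give $\eta\to0$ and $\max_jv_j\to0$. Since $\nu\to\nu^\infty$ in total variation, Condition~\ref{cond:reg}(i) gives $\sup_x|\ID(x,\nu)-\ID(x,\nu^\infty)|\to0$.

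Fix one of the finitely many possible pairs of adjacent segment laws. Any sequence of pairs taken from the corresponding two neighborhoods converges weakly to the pair of limiting depth distributions. For each $s\in(0,1)$, the function $-\log H_s$ is jointly lower semicontinuous under weak convergence \citep[Theorem 19]{EH}. Hence so is its supremum over $s$, which is $\cC$. It follows that $\liminf_n\min_j\cC_j^*/\cC_j\ge1$, and Theorem~\ref{thm:main} applies.
\end{proof}

For the FKWC estimator we need a deterministic lemma on penalized least squares. It is related to the analyses of \citet{WYR} and \citet{Verzelen}. Because ranks are dependent, we prove the version that we need. Bars denote averages over intervals.

\begin{lemma}\label{lem:ls}
Let $Y_i=\theta_j+\xi_i$ for $i\in I_j$, and put $\gamma_j=|\theta_{j+1}-\theta_j|$. Suppose that $|\sum_{i\in I}\xi_i|\le\sqrt{\zeta|I|}$ for every interval $I$, that $\kappa\ge300\zeta>0$, and that $\Delta_j\gamma_j^2\ge480^2\kappa$ for all $j\in[\ell]$. Consider a partition into intervals that minimizes the residual sum of squares plus $\kappa$ times the number of breakpoints. It has exactly $\ell$ breakpoints $\check k_1<\dots<\check k_\ell$. If $\check k_j\ne k_j$, then $I=(\min\{\check k_j,k_j\},\max\{\check k_j,k_j\}]$ lies in one segment and $|\bar\xi_I|\ge\gamma_j/3$.
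\end{lemma}

\begin{proof}
Call the intervals of the optimal partition \emph{cells}. Merging adjacent intervals $I,I'$ of lengths $m,m'$ raises the residual sum of squares by $\frac{mm'}{m+m'}(\bar Y_I-\bar Y_{I'})^2$. If both lie in one segment, this is at most $2\zeta<\kappa$. So no two adjacent cells lie in one segment. This settles the case $\ell=0$. In general it shows that $I_j$ meets at most three cells, so some cell $J_j$ has $|J_j\cap I_j|\ge N_j/3$.

\emph{The mean on $J_j$.} Suppose that a cell $(t,t']$ has $t<k_j<t'$, and put $m=\min\{k_j-t,t'-k_j,\Delta_j\}$. Adding the breakpoints $k_j-m$, $k_j$ and $k_j+m$ lowers the residual sum of squares by at least $\frac m2(\bar Y_{(k_j-m,k_j]}-\bar Y_{(k_j,k_j+m]})^2$. By optimality this is at most $3\kappa$. Hence $\gamma_j\sqrt{m/2}\le\sqrt{3\kappa}+\sqrt{2\zeta}\le2\sqrt\kappa$, that is,
\[
m\le q_j:=8\kappa/\gamma_j^2<\Delta_j/3 .
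\]
So $J_j$ extends beyond $I_j$ by at most $q_{j-1}$ points on the left and $q_j$ points on the right. In particular, the $J_j$ are distinct. Both $q_{j-1}\gamma_{j-1}$ and $q_j\gamma_j$, when defined, are at most $\sqrt{\kappa N_j}/60$. The mean $u_j=\bar Y_{J_j}$ therefore satisfies
\begin{equation}\label{eq:anchor}
|u_j-\theta_j|\le\sqrt{\frac{3\zeta}{N_j}}+\frac3{N_j}\cdot\frac{2\sqrt{\kappa N_j}}{60}\le\frac15\sqrt{\frac\kappa{N_j}} .
\end{equation}

\emph{The number of breakpoints.} The vector $\check f$ of cell means minimizes $\sum_i(Y_i-f_i)^2+\kappa\,\#\{i:f_i\ne f_{i+1}\}$ over $f\in\mathbb R^n$, and it jumps at every breakpoint. On an interval $I\subset I_j$ where $f\equiv\theta_j+z$, we have
\begin{equation}\label{eq:piece}
-\zeta\le\sum_{i\in I}\{(Y_i-f_i)^2-\xi_i^2\}\le|I|z^2+2\sqrt{\zeta|I|z^2}.
\end{equation}
If $f\equiv u_j$ on $I$, then by \eqref{eq:anchor} the upper bound is at most $\kappa/10$.

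Choose $x_j\in J_j\cap I_j$, and suppose that $\check f$ has $a\ge1$ jumps within $[x_j,x_{j+1}]$. These jumps and $k_j$ cut this interval into at most $a+2$ pieces. Replace $\check f$ by $u_j$ on $[x_j,k_j]$ and by $u_{j+1}$ on $(k_j,x_{j+1}]$. Optimality and \eqref{eq:piece} give $(a-1)\kappa\le(a+2)\zeta+\kappa/5$, so $a=1$. Similarly, if $\check f$ has $a$ jumps within $[1,x_1]$, then replacing it there by $u_1$ gives $a\kappa\le(a+1)\zeta+\kappa/10$, so $a=0$. The same holds on $[x_{\ell+1},n]$. Hence the cells are exactly $J_1,\dots,J_{\ell+1}$, and $x_j\le\check k_j<x_{j+1}$.

\emph{The locations.} Suppose that $\check k_j>k_j$, the other case being symmetric. Then $I\subset I_{j+1}$. Changing $\check f$ on $I$ from $u_j$ to $u_{j+1}$ adds no jump, so $|\bar Y_I-u_j|\le|\bar Y_I-u_{j+1}|$. By \eqref{eq:anchor}, both $|u_j-\theta_j|$ and $|u_{j+1}-\theta_{j+1}|$ are at most $\gamma_j/2400$. Since $\bar Y_I=\theta_{j+1}+\bar\xi_I$, we get $|\bar\xi_I|\ge\gamma_j/2-\gamma_j/2400\ge\gamma_j/3$.
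\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kw}]
Let $\bar G=\hat F_{[n]}$, which is $\cG$-measurable, and put $Y_i=\hat R_i/n=\bar G(\hat D_i)$. Maximizing \eqref{eq:kw} is the problem of Lemma~\ref{lem:ls} with $\kappa=\kappa_n(n+1)/(12n)$. Put $\theta_j=\bar Y_{I_j}$ and $\xi_i=Y_i-\theta_j$ for $i\in I_j$.

For monotone $\phi$ with values in $[0,1]$, integrating over the level sets of $\phi$ gives $|P\phi-Q\phi|\le\|P-Q\|$. Hence
\begin{equation}\label{eq:xi}
|\bar\xi_I|\le\|\hat F_I-G_j\|\qquad\text{for }I\subset I_j .
\end{equation}
By Lemma~\ref{lem:perm}, \eqref{eq:urn1} and a union bound, with probability at least $1-1/(2n)$, every interval $I$ inside a segment satisfies $|\sum_I\xi_i|\le\sqrt{|I|\log(6n^3)}$. The $\xi_i$ sum to zero over each segment, and an interval meets at most two segments that it does not contain. On the same event, therefore,
\begin{equation}\label{eq:noise}
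\Big|\sum_{i\in I}\xi_i\Big|\le\sqrt{\zeta|I|}\quad\text{for every interval }I,\qquad\zeta=2\log(6n^3).
\end{equation}

Next, $|\theta_j-\mu_j|\le\|\bar G-\bar F\|+\|G_j-F_j\|$. Let $\bar G^\circ$ be the empirical law of $D_1,\dots,D_n$. With probability at least $1-1/(2n)$, we have, for all $j$,
\[
\max_i|\hat D_i-D_i|\le C'K\sqrt{\frac{V+\log n}n},\quad
\|G_j^\circ-F_j\|\le C'\sqrt{\frac{\log n}{N_j}},\quad
\|\bar G^\circ-\bar F\|\le C'\sqrt{\frac{\log n}n}.
\]
The first bound is Lemma~\ref{lem:depth} and the second is the DKW inequality. The third follows from \eqref{eq:vc} for half-lines and McDiarmid's inequality. Together with \eqref{eq:sandwich} and Condition~\ref{cond:reg}(ii), they give
\begin{equation}\label{eq:bias}
|\theta_j-\mu_j|\le2C'\sqrt{\frac{\log n}{N_j}}+2C'KL\sqrt{\frac{V+\log n}n}\qquad\text{for all }j.
\end{equation}

Let $E$ be the event that \eqref{eq:noise} and \eqref{eq:bias} hold. If $C$ is large enough, then on $E$ we have $\gamma_j\ge|\delta_j|/2$, and Lemma~\ref{lem:ls} applies. Thus $\check\ell=\ell$ on $E$. If in addition $|\check k_j-k_j|\ge x$, then $|\bar\xi_I|\ge|\delta_j|/6$ for an interval $I$ of length at least $x$ that is a final part of $I_j$ or an initial part of $I_{j+1}$. By Lemma~\ref{lem:perm}, \eqref{eq:xi} and \eqref{eq:urn1}, each of these two possibilities has probability at most $3\exp(-x\delta_j^2/36)$.
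\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Put $\phi_1(u)=2u-1$ and $\phi_2(u)=6u^2-6u+1$.

(a) Use the model \eqref{eq:embed} with three segments of equal length, on which $U_i$ has the densities
\[
1-\tfrac14\phi_1+\tfrac14\phi_2,\qquad1-\tfrac14\phi_1-\tfrac14\phi_2,\qquad1+\tfrac12\phi_1 .
\]
These take values in $[1/2,3/2]$ and average to $1$. So $D_i=U_i/2$, and $\mu_j$ is the mean of $U_i$ on $I_j$. Since $\int u\phi_1=1/6$ and $\int u\phi_2=0$, we get $\delta_1=0$ and $\delta_2=1/8$.

The primitives of $\phi_1$ and $\phi_2$ that vanish at $0$ are $-u(1-u)$ and $-u(1-u)\phi_1(u)$. Using $\int u(1-u)=1/6$, $\int u(1-u)\phi_1^2=1/30$ and symmetry about $1/2$ in $\tau_j=\int(F_j-F_{j+1})\,dF_{j+1}$, we find
\[
\tau_1=\tfrac12\cdot\tfrac14\cdot\tfrac1{30}=\tfrac1{240},\qquad
\tau_2=\tfrac34\cdot\tfrac16+\tfrac14\cdot\tfrac12\cdot\tfrac1{30}=\tfrac{31}{240}.
\]

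The bounds \eqref{eq:noise} and \eqref{eq:bias} used no assumption on the jumps. They show that, with probability at least $1-1/n$, the residuals $\xi_i'=Y_i-\mu_j$, $i\in I_j$, satisfy $|\sum_I\xi_i'|\le C\sqrt{|I|\log n}$ for every interval $I$. The sequence of means $\mu_j$ has a single jump, of size $1/8$ at $2n/3$. Lemma~\ref{lem:ls}, applied to this two-segment signal, gives $\check\ell=1$ for large $n$.

(b) Let $d=1$, $p=n$ and $X_i(t)\equiv U_i\Theta_i$. Here $\Theta_i$ is uniform on the unit sphere of $\mathbb R^n$ and independent of $U_i$. The density of $U_i$ is $1-\phi_1/2$ on the first half of the sample and $1+\phi_1/2$ on the second half. Use halfspace depth, and compose the map $g$ of Appendix~\ref{app:half} with $z\mapsto z|z|^{-1-1/a}$, where $a>0$ and $0\mapsto0$. The derivatives vanish, so up to zero coordinates the transformed observations are $U_i^{-1/a}\Theta_i$.

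The pooled law of the $U_i$ is uniform. Write $\Theta^{(1)}$ for the first coordinate of a uniform point on the sphere. By spherical symmetry, the population depth of a point $y\in\mathbb R^n$ with $|y|\ge1$ is
\[
\Pr(U^{-1/a}\Theta^{(1)}\ge|y|)=c_a|y|^{-a},\qquad c_a=\E\max\{\Theta^{(1)},0\}^a .
\]
As $a\downarrow0$ we have $c_a\to1/2$, so we may choose $a$ with $c_a\ge1/4$. Then $D_i=c_aU_i$, which gives $L\le6$ and $\tau_1=1/6$. However, the $n$ transformed observations are almost surely linearly independent. Each can then be separated from the others by a hyperplane, so $\hat D_i=1/n$ for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $r=\lfloor(1-\epsilon)\log(\ell/\alpha)/(2\cC(P,Q))\rfloor$ and $m=2r+1$. Let
\[
k_j=\lfloor jn/(\ell+1)\rfloor+m\omega_j ,
\]
where $\omega$ is uniform on $\{0,1\}^\ell$. Since $m=o(n/\ell)$, all these configurations have $\Delta\ge n/(2\ell+2)$ for large $n$.

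The bit $\omega_j$ decides whether one block of $m$ observations has law $P^{\otimes m}$ or $Q^{\otimes m}$. The blocks are disjoint, and the law of the other observations does not depend on $\omega$. The posterior of $\omega$ is thus a product, and the largest possible probability of guessing $\omega$ is $(1-e_m)^\ell$. Here $e_m$ is the Bayes error for testing $P^{\otimes m}$ against $Q^{\otimes m}$ with equal priors.

The theorem of \citet{Chernoff} states that $m^{-1}\log e_m\to-\cC(P,Q)$. For large $n$, it gives $e_m\ge(\alpha/\ell)^{1-\epsilon/2}\ge2\alpha/\ell$. An estimator with $\max_j|\bar k_j-k_j|\le r$ determines $\omega$. Averaged over $\omega$, this event therefore has probability at most $e^{-2\alpha}$, which is less than $1-\alpha$ for $\alpha\in(0,1/2]$. Since the errors are integers, some configuration satisfies the claim.
\end{proof}

\end{document}
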